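# Learning every random utility model from linearly many choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users rank $n$ items according to an arbitrary distribution, and each user reveals only a favorite among $k\ge3$ items drawn independently from a known distribution. We show that the choice probabilities can be estimated to average total variation error $\varepsilon$ in time polynomial in $n$, $k$ and $1/\varepsilon$, from a number of observations that is linear in $n$. This dependence on $n$ is optimal. Nothing is assumed about the rankings, so the result covers mixtures of any number of multinomial logits. For uniform slates, fixed $\varepsilon$ and large $n$, the procedure uses $O(k\log^7k)$ observations per item. We also show that $O(\log k)$ observations per item suffice when computation is unlimited, and we prove a low-degree lower bound of order $k$.

## 1. Introduction

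The standard model of discrete choice consists of a set of items $[n]=\{1,\dots,n\}$ and a probability distribution on their rankings. A user who is shown a *slate* of items draws a ranking and selects the best item on the slate. Such a distribution is called a *random utility model* (RUM) [4]. Multinomial logits, probits and all their mixtures are examples. The learning problem is to predict, from a record of slates and selections, the choice probabilities on a new slate.

We study this problem for unrestricted RUMs, when each slate consists of $k$ independent draws from a known distribution $\mu$. The choice probabilities form a tensor with $n^k$ entries. RUMs have short approximate descriptions [10], so for fixed $k$ a nearly linear number of observations determines this tensor to constant accuracy. The question is whether an efficient algorithm can do as well. The algorithm of [7] for general RUMs starts from the choice distributions of all $k$-slates. General low-rank tensor completion is believed to need about $n^{3/2}$ observations in polynomial time, already for $k=3$ [3].

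We show that Algorithm 1 learns every RUM from $O(n)$ observations, for each fixed slate size and accuracy. Its running time is polynomial in the slate size as well. The starting point is an identity. Join the selected item to the rejected ones and forget the directions of the edges. After centering, the expected adjacency matrix of this graph is a negative multiple of a covariance kernel of the users. Different users therefore cannot cancel one another, and we show that this kernel controls the interactions of every order.

> **Algorithm 1.** Choice prediction from random slates
>
> **Input:** $\mu$, $\varepsilon$, and independent slates with their selections. Each step uses fresh observations.
>
> *Step 1.* Group the items by how often they are selected.
>
> *Step 2.* In each group, fit a positive semidefinite kernel to the negated, centered comparison graph. Take its leading eigenfunctions as item features.
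>
> *Step 3.* Build features for tuples of rejected items, adding one item at a time and truncating by an eigen-decomposition each time.
>
> *Step 4.* Fit a linear model in the resulting features by weighted least squares, and normalize it on each slate.
>
> **Output:** estimated choice probabilities $\hat p$.

Section 2 describes the model and earlier work. Section 3 analyzes Steps 1 and 2. Section 4 analyzes Steps 3 and 4 and proves the main result, Theorem 4.1. Section 5 examines the optimality of the sample size, and Section 6 lists what remains open.

Our error is averaged over slates, and $\hat p$ need not itself be a RUM. Running times count arithmetic operations and eigen-decompositions over the reals. We have not optimized the exponents of $\varepsilon$ or the terms that do not involve $n$.

## 2. Framework

Let $k\ge3$ and $N=k-1$, and let $\mu$ be a distribution on $[n]$ with all $\mu_i>0$. An observation is generated from a slate $X=(X_1,\dots,X_k)\sim\mu^k$ and an independent random ranking $\pi$. We see $X$ and the position $Y$ of its best item. If that item is repeated, $Y$ is uniform among its positions. Put $p_j(x)=\mathbb P(Y=j\mid X=x)$. The distance between two choice rules is
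$$d(p,p')=\tfrac12\,\mathbb E\sum_{j=1}^k|p_j(X)-p'_j(X)|,$$
which is the total variation distance between the corresponding laws of $(X,Y)$.

Let $H=L^2(\mu)$, and identify $H^{\otimes\ell}$ with $L^2(\mu^\ell)$. Densities, integrals and unmarked norms refer to these measures. The letter $C$ denotes absolute constants that may change from line to line. We write
$$n_\mu=\min\{kn,\ 1/\min_i\mu_i\}.$$
Thus $n\le n_\mu\le kn$, and $n_\mu=n$ when $\mu$ is uniform.

Call $W=X_Y$ the *winner*, and call the other entries $L_1,\dots,L_N$, in slate order, the *losers*. Since $p_j(x)=p_1(x_j,x_{-j})$, the density of $(W,L_1,\dots,L_N)$ is $\rho=kp_1\le k$. Let $\nu\le k$ be the density of $W$.

We will use the following representation. Given $\pi$, divide $[0,1]$ into consecutive intervals $I_\pi(i)$ of lengths $\mu_i$, ordered from the worst item to the best. Draw independent uniform variables $U_1,\dots,U_k$. Let $X_j$ be the item whose interval contains $U_j$, and let $Y=\arg\max_jU_j$. This gives the correct joint law of $(\pi,X,Y)$. Define
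$$T=\max_jU_j,\qquad f_t(i)=\frac{|I_\pi(i)\cap[0,t]|}{\mu_i},\qquad g=\frac{f_T}{T}.$$
Given $(\pi,X)$, the $U_j$ are independent, with distribution functions $t\mapsto f_t(X_j)$. The variable $T$ is independent of $\pi$ and has Lebesgue density $kt^N$. The pair $(\pi,T)$ determines $W$, and *given $(\pi,T)$ the losers are independent with density $g$*.

We have $0\le f_t\le1$ and $\int f_t=t$. Also $(g-1)_+\le g-f_T=(1-T)g$. Hence
$$g\le 1/T,\qquad \|g-1\|^2\le(1-T)/T,\qquad \|g-1\|_1\le2(1-T).\tag{2.1}$$
Finally, $\nu(i)=k\,\mathbb E[U_1^N\mid X_1=i]$. Jensen's inequality then gives, for $0\le\gamma\le1$,
$$k\,\mathbb E[U_1^{(1-\gamma)N}\mid X_1=i]\le k^\gamma\nu(i)^{1-\gamma}\le k^\gamma(1+\nu(i)).\tag{2.2}$$

### 2.1. Related work

Most efficient learning algorithms for RUMs assume a particular form. A single multinomial logit can be learned on all slates from $O(n\log n)$ adaptive queries [6]. Uniform mixtures of two logits are treated in [9], mixtures satisfying nondegeneracy or separation conditions in [21, 22], and correlated probits in [5].

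For unrestricted RUMs, Almanza et al. [1] fit a model to a table of pairwise choice probabilities. Chierichetti et al. [7] extend this to the table of all $k$-slates, for constant $k$. The algorithms of [8] for learning on all slates, which is a stronger requirement than ours, use exponentially many queries.

The probability that a given item loses is a coverage function of the rest of the slate. Feldman and Kothari [14] learn coverage functions in time $n^{O(\log(1/\varepsilon))}$ under product and symmetric distributions, and in polynomial time under the uniform distribution on all subsets. Learning these $n$ functions separately cannot give a linear sample size, because a typical item then occurs in only a bounded number of slates. We know of no earlier efficient learner for unrestricted RUMs that uses $O(n)$ observations, for any $k\ge3$.

Several of our tools are known.

- Tang, Sussman and Priebe [23] estimate the truncated feature map of a positive definite kernel from a random graph and then fit a linear rule to it.
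- Second moments are used to reduce the dimension of mixtures of discrete distributions in [19]. Items are grouped by frequency to obtain linear sample sizes in [17].
- Guédon and Vershynin [15] use Grothendieck's inequality to handle graphs of bounded average degree.
- The recursion in Step 3 is a form of the iterative projection of Liu and Li [20], developed further in [12]. We analyze it in operator norm, with no bound on the number of components.
- The low-degree calculation in Section 5 follows the approach used for block models in [2, 16, 18]. The passage from estimation to testing is similar to that of [13].

## 3. Estimation of item features

For a random vector $\zeta$ in a Hilbert space and a subspace $V$, define the *residual*
$$r(\zeta;V)=\sup\{\mathbb E\langle\zeta,v\rangle^2:\ v\perp V,\ \|v\|\le1\}.$$
When $V$ is computed from data, it is held fixed in this expectation. The result of this section is that a small subspace with a small residual for $g$ can be found from linearly many observations. No spectral gap is needed.

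**Theorem 3.1.** *Let $0<\tau\le k^{-2}$. From $Cn_\mu(\ln k)^3/(k^3\tau^2)$ observations, one can compute in polynomial time a function $w\ge1$ with $\int w\le6$ and a subspace $V_1\subset H$ with $\dim V_1\le C/\tau$ such that, with probability at least $0.98$,*
$$\mu\{i:\nu(i)>2w(i)\}\le\tau^2\qquad\text{and}\qquad r(g;V_1)\le\tau .$$

The proof has three parts. We first identify the mean of the comparison graph. The graph may have bounded average degree, so we prove concentration only against bounded test functions. We then use positive semidefiniteness to extend the conclusion to all test functions.

We identify a kernel $M$ with its integral operator and with the form $M(u,v)=\iint M(i,j)u(i)v(j)$. Write $\bar u=u-\int u$, and define
$$K(i,j)=\mathbb E[(g(i)-1)(g(j)-1)],\qquad Z(u,v)=u(W)\,\frac1N\sum_{j=1}^Nv(L_j).$$
The kernel $K$ is positive semidefinite.

**Proposition 3.2.** *For all $u,v\in H$,*
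$$\mathbb E[Z(\bar u,\bar v)+Z(\bar v,\bar u)]=-(k-2)K(u,v).$$
*Moreover, $K(i,i)\le9(1+\nu(i))/k\le12$.*

*Proof.* The density of $(W,L_1)$ is
$$\rho_2(i,j)=k\,\mathbb E[\mathbf 1\{U_2<U_1\}U_1^{k-2}\mid X_1=i,X_2=j].$$
Since $y^{k-2}=1-\int_y^1(k-2)t^{k-3}dt$, we have
$$\begin{aligned}\rho_2(i,j)+\rho_2(j,i)&=k\,\mathbb E[\max(U_1,U_2)^{k-2}\mid X_1=i,X_2=j]\\&=k-(k-2)\int_0^1kt^{k-3}\,\mathbb E[f_t(i)f_t(j)]\,dt\\&=k-(k-2)\,\mathbb E[g(i)g(j)].\end{aligned}$$
Integrating against $\bar u(i)\bar v(j)$ gives the identity, because $\langle g,\bar u\rangle=\langle g-1,u\rangle$.

For the diagonal, use $(f_t(i)-t)^2\le(1-t)^2+1-f_t(i)$ and then (2.2) with $\gamma=1/N$. This gives
$$K(i,i)\le\frac2{(k-1)(k-2)}+\frac{k\,\mathbb E[U_1^{k-2}\mid X_1=i]}{k-2}\le\frac3k+\frac{6(1+\nu(i))}k.\qquad\square$$

The $N$ edges that come from one slate are dependent. The next lemma shows that they concentrate almost as well as independent edges. It is proved in Appendix A.

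**Lemma 3.3.** *Let $u,v$ have mean zero and be bounded in absolute value by $A$, where $A^2\ge k$. Suppose that $\|v\|\le1$, and put $q=8\ln k$. For $|\lambda|\le N/(4qA^2)$, the variable $Z=Z(u,v)$ satisfies*
$$\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{9q\lambda^2}N\int u^2(1+\nu).$$

*Proof of Theorem 3.1.* Put $\sigma=c_0\tau/\ln k$, where the absolute constant $c_0\le1$ is chosen at the end. We use two batches of $m_0=\lceil C_0n_\mu\ln k/(k^3\sigma^2)\rceil$ observations each, with $C_0$ a large absolute constant.

*The weights.* Let $\mu_i\hat\nu(i)$ be the fraction of the first batch won by item $i$. Let $w(i)$ be
$$\min\{k,\ 1+\hat\nu(i)+1/(n\mu_i)\}$$
rounded up to a power of two. Then $1\le w\le2k$ and $\int w\le6$.

Call $i$ *bad* if $\nu(i)>2w(i)$. A bad item has $\mu_i\nu(i)>2/n$ and $\hat\nu(i)<\nu(i)/2$. By the Chernoff bound, each item is bad with probability at most $e^{-m_0/(4n)}$. Since $\sigma\le k^{-2}$, we have $m_0/n\ge C_0\sigma^{-1/2}$. Markov's inequality shows that, with probability at least $0.99$, the bad items have total mass at most $\sigma^2$. We condition on such a first batch.

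The level sets of $w$ form at most $\log_2(4k)$ groups. If $w=\beta$ on the group $B$, then $\beta|B|\le6n_\mu$.

*The estimator.* Let $\hat K(u,v)$ be the average over the second batch of
$$-\frac{Z(\bar u,\bar v)+Z(\bar v,\bar u)}{k-2}.$$
By Proposition 3.2, $\mathbb E\hat K=K$. For a group $B$ of weight $\beta$, put
$$\Gamma=27\beta/k,\qquad\Lambda^2=\Gamma/\sigma,\qquad\mathcal T_B=\{v:\ \operatorname{supp}v\subset B,\ \|v\|\le1,\ \|v\|_\infty\le\Lambda\}.$$
Note that $k\le\Lambda^2\le54/\sigma$.

For a kernel $E$, let $\|E\|_B=\sup_{u,v\in\mathcal T_B}E(u,v)$. Let $\|E\|_B^*$ be the supremum of $\iint E(i,j)\langle\mathbf u_i,\mathbf v_j\rangle$ over families of Euclidean vectors such that $i\mapsto|\mathbf u_i|$ and $j\mapsto|\mathbf v_j|$ belong to $\mathcal T_B$. This is the value of a semidefinite program. The set $\mathcal T_B$ is invariant under coordinatewise changes of sign, so Grothendieck's inequality (B1) gives
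$$\|E\|_B\le\|E\|_B^*\le2\|E\|_B.$$

Let $M_B$ minimize $\|M-\hat K\|_B^*$, to within $\sigma$, over positive semidefinite kernels $M$ supported on $B\times B$ with diagonal at most $\Gamma$. This convex program is solvable in polynomial time by the ellipsoid method. Let $V_B$ be the span of the eigenfunctions of $M_B$ with eigenvalue greater than $\sigma$, and set
$$V_1=\operatorname{span}\{1\}+\sum_BV_B .$$
The trace of $M_B$ is at most $\Gamma\mu(B)$. Therefore $\dim V_1\le1+162/(k\sigma)$, which is $O(1/\tau)$ once $c_0$ is fixed.

*Bounded test functions.* For $u\in\mathcal T_B$ we have $\|\bar u\|\le1$ and $\|\bar u\|_\infty\le2\Lambda$. We also have
$$\int\bar u^2(1+\nu)\le2\big(3\beta+\Lambda^2(1+k)\sigma^2\big)+4\le C\beta .$$
Apply Lemma 3.3 with $A=2\Lambda$ and $\lambda=\pm N/(16q\Lambda^2)$. The net bound (B2) and the maximal inequality (B3) give
$$\mathbb E\|\hat K-K\|_B\le\frac Ck\Big(\frac{|B|\Lambda^2\ln k}{m_0k}+\frac\beta{\Lambda^2}\Big)\le C\Big(\frac{n_\mu\ln k}{m_0k^3\sigma}+\sigma\Big)\le C\sigma .$$

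Let $K^\circ$ be the restriction of $K$ to the items of $B$ that are not bad, extended by zero. By Proposition 3.2, $K^\circ$ is feasible for the convex program. Also $\|K-K^\circ\|_B\le24\Lambda^2\sigma^2\le C\sigma$. Thus $\delta_B=\|M_B-K^\circ\|_B$ satisfies
$$\mathbb E\delta_B\le3\,\mathbb E\|\hat K-K^\circ\|_B+\sigma\le C\sigma.\tag{3.1}$$

*All test functions.* For a positive semidefinite kernel $M$, write $|v|_M=M(v,v)^{1/2}$. This is a seminorm, and $|v|_M\le\|v\|_1\max_iM(i,i)^{1/2}$.

Let $v$ be a unit vector supported on $B$ and orthogonal to $V_B$, so that $|v|_{M_B}\le\sqrt\sigma$. Let $v'=v\mathbf 1\{|v|\le\Lambda\}$. Then $v'\in\mathcal T_B$ and $\|v-v'\|_1\le1/\Lambda$. Hence both $|v-v'|_{M_B}$ and $|v-v'|_{K^\circ}$ are at most $\sqrt\Gamma/\Lambda=\sqrt\sigma$. It follows that
$$|v|_{K^\circ}\le|v'|_{K^\circ}+\sqrt\sigma\le|v'|_{M_B}+\sqrt{\delta_B}+\sqrt\sigma\le3\sqrt\sigma+\sqrt{\delta_B}.$$
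The restriction of $v$ to the bad items has $L^1$ norm at most $\sigma$. So $|v|_K\le|v|_{K^\circ}+\sqrt{12}\,\sigma$, and $|v|_K^2\le C(\sigma+\delta_B)$.

Now let $v\perp V_1$ be any unit vector. Then $\int v=0$, and $v\mathbf 1_B\perp V_B$ for every $B$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle g,v\rangle^2=|v|_K^2\le\Big(\sum_B|v\mathbf 1_B|_K\Big)^2\le C\sum_B(\sigma+\delta_B).$$
By (3.1) and Markov's inequality, the right side is at most $C\sigma\ln k$ with probability at least $0.99$. This constant does not depend on $c_0$, so a small enough $c_0$ makes the bound at most $\tau$. $\square$

## 4. Prediction of choices

We can now state our main result.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $k\ge3$ and $0<\varepsilon<1/2$, and let $\mu$ and the distribution of rankings be arbitrary. From*
$$m=C\Big[\,n_\mu\,k\,\varepsilon^{-8}\ln^7(k/\varepsilon)+(k/\varepsilon)^{25}\Big]$$
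*observations, Algorithm 1 returns a choice rule $\hat p$ with $d(\hat p,p)\le\varepsilon$ with probability at least $0.9$. Both the algorithm and the evaluation of $\hat p$ on a slate take time polynomial in $n$, $k$ and $1/\varepsilon$.*

We first approximate $\rho$ by a mixture of product functions. Theorem 3.1 then shows that $\rho$ is close to $V_1^{\otimes k}$. That space has dimension exponential in $k$, so we use the losers to find a subspace of polynomial dimension that serves equally well. Throughout this section,
$$\alpha=\frac\varepsilon{10},\qquad\kappa=\ln\frac k{\alpha^2},\qquad t_0=e^{-\kappa/k},\qquad h=\frac{\alpha^2}{8k\kappa},\qquad\tau=\frac{\alpha^2h}{6k\kappa}.$$
These satisfy $\kappa\ge2$, $t_0\le1-h$, $k(1-t_0)\le\kappa$ and $\tau\le k^{-2}$. We condition on $w$ and $V_1$ satisfying the conclusions of Theorem 3.1. We write $P_V$ for the orthogonal projection onto $V$.

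**Lemma 4.2.** *Let $\zeta$ and $\eta$ be random vectors, with arbitrary dependence.*

(a) $\|(P_{V^\perp}\otimes I)\,\mathbb E[\zeta\otimes\eta]\|^2\le r(\zeta;V)\,\mathbb E\|\eta\|^2$.

(b) *If $\|\zeta\|\le1$ and $\|\eta\|\le1$, then $r(\zeta\otimes\eta;V\otimes V')\le r(\zeta;V)+r(\eta;V')$.*

(c) *If $V\subset S$ and $\mathbb E\langle\zeta,v\rangle^2\le\delta\|v\|^2$ for all $v\in S\cap V^\perp$, then $r(\zeta;V)\le r(\zeta;S)+\delta$.*

*Proof.* Let $(b_j)$ be an orthonormal basis of the second space, and let $v=\sum_jv_j\otimes b_j$ with every $v_j\perp V$. Then
$$\langle\zeta\otimes\eta,v\rangle^2\le\|\eta\|^2\sum_j\langle\zeta,v_j\rangle^2,\qquad\mathbb E\sum_j\langle\zeta,v_j\rangle^2\le r(\zeta;V)\|v\|^2.\tag{4.1}$$
Part (a) follows by the Cauchy–Schwarz inequality.

Suppose next that a positive semidefinite form is bounded by $\delta_1\|v\|^2$ and by $\delta_2\|v\|^2$ on two orthogonal subspaces. Its value at a sum $v_1+v_2$ of vectors from these subspaces is at most
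$$(\sqrt{\delta_1}\|v_1\|+\sqrt{\delta_2}\|v_2\|)^2\le(\delta_1+\delta_2)\|v_1+v_2\|^2.$$
This proves (c). For (b), split $(V\otimes V')^\perp$ into the ranges of $P_{V^\perp}\otimes I$ and $P_V\otimes P_{V'^\perp}$. Apply (4.1) to the first, and apply it with the factors exchanged to the second. $\square$

Put $\xi=\sqrt T\,g$. Then $\|\xi\|\le1$ and $r(\xi;V_1)\le\tau$.

**Proposition 4.3.** *From $Ck^3\tau^{-6}$ observations, one can compute in polynomial time a subspace $V_*\subset H^{\otimes N}$ of dimension at most $C\tau^{-3}$ such that $r(\xi^{\otimes N};V_*)\le4k\tau$ with probability at least $0.99$. The subspace is given by an orthonormal basis that can be evaluated in polynomial time.*

*Proof.* Let $\ell_0=\lfloor N/2\rfloor$. For $\ell=2,\dots,\ell_0$ we construct a subspace $V_\ell$ of $S_\ell=V_{\ell-1}\otimes V_1$, with $\dim V_\ell\le2/\tau$. Let $\Psi$ be the vector of product basis functions of $S_\ell$, and define
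$$G=\mathbb E\big[\Psi(L_1,\dots,L_\ell)\,\Psi(L_{\ell+1},\dots,L_{2\ell})^{\top}\big].$$
By the conditional independence of the losers, the quadratic form of $G$ at $v\in S_\ell$ is $\mathbb E\langle g^{\otimes\ell},v\rangle^2$. This is at least $\mathbb E\langle\xi^{\otimes\ell},v\rangle^2$. Also,
$$\operatorname{tr}G\le\mathbb E\|g\|^{2\ell}\le\mathbb ET^{-\ell}=k/(k-\ell)\le2 .$$

Let $\hat G$ be the symmetrized empirical version of $G$, computed from $m_1=Ck^2\tau^{-6}$ fresh observations. The joint density of the losers is at most $k$, so
$$\mathbb E\|\hat G-G\|_F^2\le k(\dim S_\ell)^2/m_1.$$
Since $\dim S_\ell=O(\tau^{-2})$, we have $\|\hat G-G\|_F\le\tau$ except with probability $1/(100k)$.

Let $V_\ell$ be spanned by the eigenvectors of $\hat G$ with eigenvalue greater than $2\tau$, keeping at most $2/\tau$ of them. When $\|\hat G-G\|_F\le\tau$, Weyl's inequality and the trace bound show that none is discarded. On that event, the form of $G$ is at most $3\tau\|v\|^2$ on $S_\ell\cap V_\ell^\perp$. Parts (b) and (c) of Lemma 4.2 then give, by induction,
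$$r(\xi^{\otimes\ell};V_\ell)\le r(\xi^{\otimes(\ell-1)};V_{\ell-1})+\tau+3\tau\le4\ell\tau .$$

Take $V_*=V_{\ell_0}\otimes V_{\ell_0}$, with one more factor $V_1$ if $N$ is odd. Part (b) gives the stated residual. The basis of $V_\ell$ is stored through its coefficients in the basis of $S_\ell$, so it can be evaluated recursively. $\square$

For functions on $[n]^k$, define the weighted norm $\|\phi\|_w^2=\int\phi(x)^2/w(x_1)$. It satisfies
$$\|\phi\|_1/\sqrt6\le\|\phi\|_w\le\|\phi\|.\tag{4.2}$$

**Proposition 4.4.** *If $r(\xi^{\otimes N};V_*)\le4k\tau$, then $\rho$ is within $3\alpha$ of $\mathcal V=V_1\otimes V_*$ in the norm $\|\cdot\|_w$.*

*Proof.* Write $F_t=f_t^{\otimes N}$, and define
$$\rho_h=\frac kh\,\mathbb E\int_{t_0}^{1-h}(f_{t+h}-f_t)\otimes F_t\,dt .$$

*The distance from $\rho$ to $\rho_h$.* Let $U'=\max_{j\ge2}U_j$. Then $\rho(X)=k\,\mathbb P(U_1>U'\mid X)$ and $\rho_h(X)=k\,\mathbb E[\psi\mid X]$, where
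$$\psi=h^{-1}\big|\{t\in[t_0,1-h]:\ U'\le t<U_1\le t+h\}\big|.$$
We have $0\le\psi\le\mathbf 1\{U_1>U'\}$. Moreover, $\psi=1$ when $\max(U',t_0)+h\le U_1\le1-h$. Define
$$\mathcal E'=\{U'<U_1<t_0\},\qquad\mathcal E''=\{U_1\ge\max(U',t_0),\ \psi<1\}.$$
Then $0\le\rho-\rho_h\le\rho'+\rho''$, where $\rho'=k\,\mathbb P(\mathcal E'\mid X)$ and $\rho''=k\,\mathbb P(\mathcal E''\mid X)$.

The first term satisfies $\|\rho'\|^2\le k\int\rho'=kt_0^k=\alpha^2$. For the second, the conditional Cauchy–Schwarz inequality gives
$$\rho''(X)^2\le\nu(X_1)\cdot k\,\mathbb E[U_1^{-N}\mathbf 1_{\mathcal E''}\mid X].$$
If $t_0+h\le t\le1-h$, then $\mathbb P(\mathcal E''\mid U_1=t)\le t^N-(t-h)^N\le Nht^{N-1}$. The remaining $t\in[t_0,1]$ have total length at most $2h$, and for them this probability is at most $t^N$. Therefore
$$k\,\mathbb E[U_1^{-N}\mathbf 1_{\mathcal E''}]\le kh\big(N\ln(1/t_0)+2\big)\le2kh\kappa .$$
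We use $\nu\le2w$ where it holds, and $\rho''\le k$ elsewhere. This gives $\|\rho''\|_w^2\le4kh\kappa+k^2\tau^2\le\alpha^2$. Thus $\|\rho-\rho_h\|_w\le2\alpha$.

*Projection of the losers.* Since $T$ has density $kt^N$, we can write $\rho_h=\mathbb E[\eta\otimes\xi^{\otimes N}]$ with
$$\eta=\mathbf 1\{t_0\le T\le1-h\}\,T^{-N/2}(f_{T+h}-f_T)/h .$$
We have $\|f_{t+h}-f_t\|^2\le h$, so $\mathbb E\|\eta\|^2\le k(1-t_0)/h\le\kappa/h$. By Lemma 4.2(a),
$$\|(I\otimes P_{V_*^\perp})\rho_h\|^2\le4k\tau\kappa/h.\tag{4.3}$$

*Projection of the winner.* Put $D_t=F_{t-h}\mathbf 1\{t\ge t_0+h\}-F_t\mathbf 1\{t\le1-h\}$. A change of variable gives
$$\rho_h=\frac kh\,\mathbb E\int_{t_0}^1f_t\otimes D_t\,dt=\mathbb E[g\otimes\eta'],\qquad\eta'=\mathbf 1\{T\ge t_0\}\,T^{1-N}D_T/h .$$
The functions $F_t$ increase with $t$, take values in $[0,1]$ and have integral $t^N$. So $\|D_t\|^2\le Nht^{N-1}$ for $t_0+h\le t\le1-h$, and $\|D_t\|^2\le t^N$ otherwise. Consequently,
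$$\mathbb E\|\eta'\|^2=\frac k{h^2}\int_{t_0}^1t^{2-N}\,\mathbb E\|D_t\|^2\,dt\le\frac k{h^2}(h\kappa+2h)\le\frac{2k\kappa}h .$$
By Lemma 4.2(a) again,
$$\|(P_{V_1^\perp}\otimes I)\rho_h\|^2\le2k\tau\kappa/h.\tag{4.4}$$

Adding (4.3) and (4.4) yields $\|\rho_h-P_{\mathcal V}\rho_h\|^2\le6k\tau\kappa/h=\alpha^2$. The claim now follows from (4.2) and the triangle inequality. $\square$

*Proof of Theorem 4.1.* Compute $w$, $V_1$ and $V_*$ as above. Orthonormalize $V_1$ in $L^2(\mu/w)$ and take products with the basis of $V_*$. This gives a basis $(\phi_a)$ of $\mathcal V$ that is orthonormal for $\|\cdot\|_w$.

The coefficients of the weighted projection of $\rho$ onto $\mathcal V$ are
$$\mathbb E\big[\phi_a(W,L_1,\dots,L_N)/w(W)\big].$$
Each of these random variables has second moment at most $k$, because $\rho\le k$ and $w\ge1$. Let $\hat\rho\in\mathcal V$ have as coefficients their averages over $\lceil100k\dim\mathcal V/\alpha^2\rceil$ fresh observations. By Markov's inequality, $\hat\rho$ is within $\alpha$ of the projection with probability at least $0.99$. Proposition 4.4 and (4.2) then give
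$$\|\hat\rho-\rho\|_1\le4\sqrt6\,\alpha\le\varepsilon .$$

Put $s_j(x)=\max\{\hat\rho(x_j,x_{-j}),0\}/k$. Let $\hat p(x)$ be the vector $s(x)$ normalized to sum to one, or the uniform vector if $s(x)=0$. Then $\sum_j|\hat p_j-p_j|\le2\sum_j|s_j-p_j|$, and so
$$d(\hat p,p)\le\mathbb E\sum_j|s_j(X)-p_j(X)|\le\|\hat\rho-\rho\|_1\le\varepsilon .$$

The failure probabilities sum to at most $0.04$. Finally, $\tau=\alpha^4/(48k^2\kappa^2)$. Hence Theorem 3.1 uses $O(n_\mu k\varepsilon^{-8}\ln^7(k/\varepsilon))$ observations, and the later steps use $O(k^3\tau^{-6})=O((k/\varepsilon)^{25})$. $\square$

## 5. Optimality of the sample size

In this section $\mu$ is uniform, $k\ge3$ and $\varepsilon\le1/200$ are fixed, and $n\to\infty$. A *learner* is a procedure that returns a choice rule on every input and that, for every RUM, attains $d(\hat p,p)\le\varepsilon$ with probability at least $0.9$. Theorem 4.1 gives an efficient learner that uses $O_\varepsilon(nk\ln^7k)$ observations. The next result, proved in Appendix A, describes what is possible without regard to computation.

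**Theorem 5.1.** *For all large $n$, every learner needs at least $n/C$ observations, and there is a learner that uses at most $C_\varepsilon n\ln k$.*

The dependence on $n$ in Theorem 4.1 is therefore optimal. We now give evidence that the additional factor $k$ is the price of efficiency.

For a coloring $c:[n]\to[k]$, let $p^c$ be the following RUM. The user picks a color uniformly and ranks the items of that color above all others. The order within each of the two parts is uniformly random. Let $\mathsf P$ be the law of $m$ observations from $p^c$, where $c$ is uniformly random. Let $\mathsf Q$ be their law under the rule $p^0\equiv1/k$. A statistic has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ observations.

**Theorem 5.2.**

(a) *A learner that uses $m-\lceil\sqrt n\rceil$ observations yields, with polynomial overhead, a statistic $F\in\{0,1\}$ such that $\mathbb E_{\mathsf P}F\ge0.9-o(1)$ and $\mathbb E_{\mathsf Q}F^2\to0$.*

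(b) *If $m\le nk/60$ and $D=o(n)$, then for all large $n$, every statistic $F$ of degree at most $D$ satisfies $(\mathbb E_{\mathsf P}F)^2\le C_k\,\mathbb E_{\mathsf Q}F^2$.*

*Proof.* On slates of distinct items, the density $\rho_c=kp_1^c$ equals $1+\phi(c(x_1),\dots,c(x_k))$, where
$$1+\phi(y)=\frac1{\#\{j:y_j=y_1\}}+\frac{\#\{\text{colors absent from }y\}}k .$$
Thus $|\phi|\le1$. For uniform $y\in[k]^k$, exchangeability of the positions gives $\mathbb E\phi=0$.

(a) Restricting to the event that $y_1$ is not repeated, we obtain
$$\mathbb E\phi_+\ge\frac{k-1}k\Big(1-\frac2k\Big)^{k-1}\ge\frac2{27}.$$
Hence $d(p^c,p^0)\ge2/27-o(1)$ with probability tending to one. Run the learner, and put $\mathcal A=\{(x,j):\hat p_j(x)>1/k\}$. Average the quantity
$$\mathbf 1_{\mathcal A}(X,Y)-\frac1k\sum_j\mathbf 1_{\mathcal A}(X,j)$$
over the remaining $\lceil\sqrt n\rceil$ observations. Under $\mathsf Q$ its conditional mean is zero. Under $\mathsf P$, when the learner succeeds, its conditional mean is at least
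$$d(\hat p,p^0)-\varepsilon\ge d(p^c,p^0)-2\varepsilon\ge0.06.$$
Let $F$ indicate that the average exceeds $0.03$, and apply Hoeffding's inequality.

(b) Let $c'$ be an independent coloring, and put $R=\langle\rho_c-1,\rho_{c'}-1\rangle$. The likelihood ratio $d\mathsf P/d\mathsf Q$ is the average over $c$ of a product of $m$ factors $1+(\rho_c-1)$, one for each observation. Expanding the product gives an orthogonal decomposition under $\mathsf Q$. The projection of the likelihood ratio onto statistics of degree at most $D$ therefore has squared norm
$$\sum_{j\le D}\binom mj\mathbb ER^j\le\mathbb E\sum_{j\le D}\frac{(m|R|)^j}{j!}.\tag{5.1}$$
By the Cauchy–Schwarz inequality, it suffices to bound (5.1) by a constant $C_k$.

Write the empirical distribution of the pairs $(c(i),c'(i))$ as $(1+\Delta)/k^2$. Let $\|\Delta\|$ be the $L^2$ norm under the uniform distribution on $[k]^2$. Slates with repeated items have probability $O_k(1/n)$. Hence, with $y,y'$ independent and uniform on $[k]^k$,
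$$R=\mathbb E_{y,y'}\Big[\phi(y)\phi(y')\prod_j\big(1+\Delta(y_j,y_j')\big)\Big]+O_k(1/n).$$
By the symmetry of the colors, $\mathbb E[\phi\mid y_j]=0$, and for some numbers $\lambda_{jl}$,
$$\mathbb E[\phi\mid y_j,y_l]=\lambda_{jl}\,(k\mathbf 1\{y_j=y_l\}-1).$$
These pair components are orthogonal, so Bessel's inequality gives $(k-1)\sum_{j<l}\lambda_{jl}^2\le\mathbb E\phi^2\le1$.

In the expansion of $R$, the terms of order zero and one in $\Delta$ vanish. The function $k\mathbf 1\{y_j=y_l\}-1$ is the kernel of an orthogonal projection, so the quadratic term for the pair $(j,l)$ lies in $[0,\lambda_{jl}^2\|\Delta\|^2]$. The higher terms are $O_k(\|\Delta\|^3)$. There is thus a constant $\delta\in(0,1/(2k)]$, depending only on $k$, such that
$$|R|\le\frac{2\|\Delta\|^2}{k-1}+\frac{C_k}n\qquad\text{when }\|\Delta\|\le\delta .$$
On this event, $m|R|\le n\|\Delta\|^2/20+C_k$.

For a unit vector $v$, the product $\langle\Delta,v\rangle$ is an average of $n$ independent centered variables, each with variance at most one and absolute value at most $2k$. Bernstein's inequality and a $1/2$-net of the unit ball give
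$$\mathbb P(\|\Delta\|>x)\le5^{k^2}e^{-nx^2/10}\qquad\text{for }x\le1/(2k).$$
The event $\|\Delta\|\le\delta$ therefore contributes $O_k(1)$ to (5.1). Its complement has probability $e^{-\Omega_k(n)}$. On the complement, $m|R|\le C_kn$, so the sum in (5.1) is at most $(eC_kn/D)^D=e^{o(n)}$. This contribution tends to zero. $\square$

**Remark.** Theorem 5.2 shows that a learner using fewer than $nk/61$ observations would perform a task that no statistic of degree $o(n)$ can perform. This is the kind of evidence available for the computational threshold in planted coloring. It is not a lower bound against all polynomial-time algorithms.

## 6. Conclusions

We have shown that, on independently drawn slates, the assumption that users maximize a ranking is enough for efficient learning. For fixed slate size and accuracy, a bounded number of observations per item suffices, whatever the number of user types and however close they are to one another. For uniform slates, the dependence on the slate size matches the low-degree bound up to logarithmic factors.

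Several questions remain. We do not know the best exponent of $\varepsilon$, or how far the additive term in Theorem 4.1 can be reduced. For very uneven $\mu$, the leading term grows to order $nk^2$ up to logarithms, and we do not know whether efficient learners must pay the second factor of $k$. Finally, Proposition 3.2 relies on all positions of the slate having the same distribution. It would be useful to know which other slate designs admit an identity of this kind.

## Appendix A: Additional proofs

*Proof of Lemma 3.3.* Condition on $(\pi,T)$, and put
$$\theta=\lambda u(W),\qquad s=N(1-T),\qquad b=\int vg,\qquad a=\int v^2g .$$
We have $|\theta|\le N/(4qA)$. The losers are conditionally independent, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
$$\mathbb E[e^{\lambda Z}\mid\pi,T]\le\exp(\theta b+\theta^2a/N).$$

By (2.1), $|b|\le2A(1-T)$ and $a\le1+2A^2(1-T)$. Since $A^2\ge k$, this gives
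$$|\theta b|+\theta^2a/N\le1+s/q.$$
Again by (2.1), $b^2+a/N\le(1+s)/(NT)$.

For real $x$ and $y\ge0$, we have $e^{x+y}\le1+x+(x^2+y)e^{|x|+y}$. We also have $1+s\le qe^{s/q}$ and $e^s\le T^{-N}$. Therefore
$$\mathbb E[e^{\lambda Z}\mid\pi,T]\le1+\theta b+\theta^2\,\frac{1+s}{NT}\,e^{1+s/q}\le1+\theta b+\frac{eq}N\,\theta^2\,T^{-\gamma N},$$
where $\gamma=1/N+2/q<1$. Note that $k^\gamma\le\sqrt3\,e^{1/4}<3$. By (2.2),
$$\mathbb E[u(W)^2T^{-\gamma N}]=\sum_i\mu_iu(i)^2\,k\,\mathbb E[U_1^{(1-\gamma)N}\mid X_1=i]\le3\int u^2(1+\nu).$$
Since $\mathbb E[\theta b]=\lambda\mathbb EZ$, taking expectations and using $1+x\le e^x$ proves the lemma. $\square$

*Proof of Theorem 5.1.* *Lower bound.* Form $\lfloor n/2\rfloor$ disjoint pairs of items, and consider the sets $A$ that contain one item from each pair. By the Varshamov–Gilbert bound in (B5), there are $2^{\Omega(n)}$ such sets whose pairwise symmetric differences have size at least $n/9$.

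Let $p^A$ be the multinomial logit with weights $a=1+\mathbf 1_A$. It agrees with the rule $\tilde p^A_j(x)=a(x_j)/\sum_la(x_l)$ on slates of distinct items, so $d(p^A,\tilde p^A)\le k^2/n$.

Under $\tilde p^A$, the density of the winner takes one value on $A$ and another off $A$, and neither value depends on the choice of $A$. Let $\Sigma\in[k-1,2k-2]$ be the total weight of $k-1$ random items. The two values differ by
$$k\,\mathbb E\frac{\Sigma}{(\Sigma+1)(\Sigma+2)}\ge\frac{k-1}{2(2k-1)}\ge\frac15 .$$
Thus $d(p^A,p^{A'})\ge1/90-2k^2/n>2\varepsilon$ for distinct $A,A'$, and a successful learner identifies $A$. The likelihood ratio of one observation between any two of these models is at most $4$. Fano's inequality (B5) now gives $m\ge n/C$.

*Upper bound.* Fix a small $\eta>0$. As in [10], sample $r=\lceil k/\eta^2\rceil$ rankings from the RUM and take their uniform mixture. On each slate, its expected total variation error is at most $\frac12\sum_j\sqrt{p_j(x)/r}\le\eta$. So some uniform mixture of $r$ rankings is within $\eta$ of $p$.

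Next, cut the top of each ranking into $J=\lceil\eta^{-1}\ln(1/\eta)\rceil$ consecutive tiers of $b=\lceil\eta n/k\rceil\le2\eta n/k$ items, stopping early if the items run out. Reorder each tier, and the remainder, by index. A choice can change only if the slate misses all the tiers or has two positions in the same tier. These events have total probability at most $\eta+2J\eta^2$, which tends to zero with $\eta$.

At most $(en/b)^{bJr}$ mixtures arise in this way, and the logarithm of this number is at most $C_\eta n\ln k$. Choose $\eta$ so that one of them is within $\varepsilon/6$ of $p$, and apply (B4). $\square$

## Appendix B: Standard results

For (B1) and (B2), see [25]. For (B3) and (B4), see [11]. For (B5), see [24].

**(B1)** For real numbers $a_{ij}$ and Euclidean vectors $\mathbf u_i,\mathbf v_j$ of norm at most one,
$$\sum a_{ij}\langle\mathbf u_i,\mathbf v_j\rangle\le2\max_{s_i,s'_j=\pm1}\sum a_{ij}s_is'_j.$$

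**(B2)** The unit ball of any norm on $\mathbb R^d$ has an $\eta$-net, in that norm, with at most $(1+2/\eta)^d$ points. The supremum of a bilinear form over the ball is at most twice its largest absolute value over pairs from a $1/4$-net.

**(B3)** Suppose that $\ln\mathbb Ee^{\pm\lambda Z_a}\le\lambda^2s$ for $a=1,\dots,M$ and some $\lambda>0$. The averages $\bar Z_a$ of $m$ independent copies satisfy $\mathbb E\max_a|\bar Z_a|\le\ln(2M)/(m\lambda)+\lambda s$.

**(B4)** Suppose that one of $M\ge2$ candidate distributions is within total variation distance $\delta$ of the truth. From $m$ observations, the minimum distance estimate selects a candidate within $3\delta+C\sqrt{(\ln M)/m}$ of the truth, with probability at least $0.9$.

**(B5)** For $d\ge8$, there are at least $2^{d/8}$ points of $\{0,1\}^d$ at pairwise Hamming distance at least $d/8$. If $M$ distributions have pairwise Kullback–Leibler divergences at most $\beta$, and each can be identified with probability $0.9$ from $m$ observations, then $m\beta+\ln2\ge0.9\ln M$.
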